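# Regression models for neuroimaging data under unknown non-rigid deformations of a rough atlas

Claude

*Autonomous unpublished manuscript*

**Summary.** Voxelwise and adaptive analyses of neuroimaging data treat registration as exact. At a fixed noise level it cannot be exact, and its error does not shrink as subjects are added. We ask whether this error limits the resolution of a study. We consider a white noise model in which each subject's structural and outcome images are warped by an unknown diffeomorphism with a $\gamma$-Hölder Jacobian, $0<\gamma\le1$. The warps need not follow any distribution and may depend on the covariates. For almost every Hölder atlas, in the sense of prevalence, we recover the coefficient image at resolution $n^{-c\gamma}$ from $n$ subjects. If the atlas is known, the estimator is asymptotically normal wherever the coefficients are locally constant, and the sandwich Wald test is valid there. If the atlas is unknown, we recover it and the coefficients, up to one common diffeomorphism, at a rate of the same form. Conversely, for every Hölder atlas and white Gaussian errors, no method attains resolution $n^{-C\gamma}$. The best exponent is therefore of exact order $\gamma$, and no polynomial resolution is possible if the warps are merely continuously differentiable. The constants $c$ and $C$ are far apart, and the results are theoretical.

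*Keywords*: Deformable template; Method of moments; Minimax resolution; Multi-reference alignment; Registration error; Wald test

## 1. Introduction

A group imaging study warps each subject to an atlas and then regresses the warped images on clinical variables. Li *et al.* (2011) replaced the fixed smoothing in this pipeline by a multiscale adaptive regression model (MARM), built on the propagation–separation approach of Polzehl and Spokoiny (2006). They obtained normal and $\chi^2$ limits without modelling the spatial correlation. Their theory requires that a voxel represents the same anatomical location in every subject. They end by observing that this is false, and by asking for a framework that accounts for registration error.

The obstacle is of the type described by Neyman and Scott (1948). Every subject brings an infinite dimensional nuisance parameter, and only that subject's images carry information about it. Adding subjects does not make the deformations estimable (Bigot and Charlier, 2011). The resulting blur persists, and it produces spurious effects when it is related to the covariates (Bookstein, 2001). It is thus natural to suspect that the accuracy of registration is a hard limit on resolution.

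Existing theory at a fixed noise level mainly concerns finite dimensional deformations. Allassonnière *et al.* (2007) proved consistency in a parametric model, and Keller *et al.* (2010) gave a Bayesian treatment of registration error. Bigot and Gadat (2010) and Al-Ghattas *et al.* (2025) obtained rates for random shifts. Work on multi-reference alignment shows that a few moments determine a generic signal under cyclic shifts, compact groups or rigid motions (Perry *et al.*, 2019; Bandeira *et al.*, 2023; Balanov *et al.*, 2025). Hirn and Little (2021) formulated the problem for diffeomorphisms and analysed the special case of dilations. We know of no polynomial rate, at a fixed noise level, for a nonparametric class of diffeomorphisms.

We show that registration accuracy is not a hard limit, and we identify what replaces it. Suppose that the atlas is a generic Hölder function and that the Jacobians of the deformations are $\gamma$-Hölder. Then the best resolution from $n$ subjects lies between $n^{-C\gamma}$ and $n^{-c\gamma}$, where $c$ and $C$ depend only on the dimension and on the Hölder exponent of the atlas. The upper bound is attained by weighted least squares, as in the MARM, but the weights depend on the subject and may be negative. For a known atlas and locally constant coefficients, the normal and $\chi^2$ limits survive. The polynomial rate survives even when the atlas is unknown.

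Several ingredients are borrowed. Local alignment of a generic signal is used in trace reconstruction (Holden *et al.*, 2019). High powers of correlations isolate components in tensor decomposition (Barak *et al.*, 2015), and our removal of noise bias is a corrected score construction (Nakamura, 1990). The lower bound combines moment matching (Bandeira *et al.*, 2020), a local non-determinism argument (Pitt, 1978) and the pigeonhole principle. Its consequence for $C^1$ warps parallels the superpolynomial lower bound for the deletion channel announced by OpenAI (2026), which concerns a different model and is not used here.

Section 2 gives the model, the procedure and the theorems. Section 3 discusses their limitations. All proofs are in Appendix A.

## 2. Regression under unknown deformations

### 2.1. Model formulation

Let $\mathcal D=\mathbb R^d/\mathbb Z^d$, $d\ge1$. Fix $\alpha\in(0,1)$, $\gamma\in(0,1]$ and an integer $L\ge2$. Let $\mathcal M(L)$ be the set of $d\times d$ matrices with $\|B\|,\|B^{-1}\|\le L$. Let $\Phi_\gamma(L)$ be the set of $C^1$ diffeomorphisms $\phi$ of $\mathcal D$ such that
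$$
\nabla\phi(t)\in\mathcal M(L),\qquad \|\nabla\phi(t)-\nabla\phi(t')\|\le L|t-t'|^\gamma .
$$
For subject $i=1,\dots,n$ we observe covariates $\mathbf x_i\in\mathbb R^p$, a structural image $Z_i$ and an outcome image $Y_i$:
$$
Z_i(t)=a\{\phi_i(t)\}+\sigma\dot W_i(t),\qquad Y_i(t)=\mathbf x_i^{\mathrm T}\beta\{\phi_i(t)\}+\varepsilon_i(t). \tag{1}
$$
Here $a$ is the atlas, $\beta$ is the coefficient image, $\dot W_i$ is standard Gaussian white noise, and $\sigma>0$ is fixed and known. The images are observed through their integrals $\langle Z_i,f\rangle$ and $\langle Y_i,f\rangle$ for $f\in L^2(\mathcal D)$. Perfect registration means that the $\phi_i$ are known. We make the following assumptions, in which $M$ is a known constant.

* (C1) The $\mathbf x_i$ and $\phi_i\in\Phi_\gamma(L)$ are non-random, $|\mathbf x_i|\le M$, and $n^{-1}\sum_i\mathbf x_i\mathbf x_i^{\mathrm T}\ge \mathbf I_p/M$.
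* (C2) $\|a\|_{C^\alpha}\le M$, and $\beta$ is measurable with $|\beta|\le M$.
* (C3) All the $\dot W_i$ and $\varepsilon_i$ are independent. Each $\varepsilon_i$ is a centred random linear functional with $E\langle\varepsilon_i,f\rangle^2\ge\|f\|_2^2/M$ and $E\langle\varepsilon_i,f\rangle^4\le M\|f\|_2^4$.

By conditioning, (C1) allows any dependence between deformations and covariates. Assumption (C2) allows $\beta$ to have sharp edges. Assumption (C3) allows unknown spatial correlation that differs between subjects.

### 2.2. Examples

#### 2.2.1. Example 1

Let $U$ be a ball in the atlas, and let $\phi$ and $\phi'$ be translations under which $U$ has disjoint preimages. The corresponding laws of $Z_i$ are at some total variation distance $\tau<1$. Consider any rule that turns $Z_i$ into a probability measure of weights, such as registration followed by smoothing. Under $\phi$ or under $\phi'$, it puts expected mass at least $(1-\tau)/2$ outside the correct preimage. This leakage does not decrease with $n$.

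#### 2.2.2. Example 2

Let $d\ge2$ and suppose that $a$ is $C^\infty$ on some open set. A short flow along its level sets gives a non-trivial $\chi\in\Phi_\gamma(2)$ with $a\circ\chi=a$. Then $(\beta,\phi_i=\mathrm{id})$ and $(\beta\circ\chi^{-1},\phi_i=\chi)$ generate the same data. Some roughness of the atlas is therefore necessary for identifiability.

### 2.3. Estimation and testing procedure

We first describe the roughness that we use. Fix a smooth $g$, supported in $(0,1)^d$, with $\int g=0$ and $\int g^2=1$. For a dyadic cube $I$, let $g_I$ be $g$ translated and dilated to $I$, with unchanged height. Put
$$
\lambda_j=j^{-2}2^{-j\alpha},\qquad \kappa=\alpha\gamma/6,\qquad q=d+d^2 .
$$
A dyadic number is a number $2^{-j}$. Given a small dyadic $r$, let $\delta=2^{-j}$ be the largest dyadic number not exceeding $r^{1+\gamma/2}$. We call dyadic cubes of side $r$ *patches* and those of side $\delta$ *cells*.

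For a patch $Q$ with centre $y_Q$, and signs $\xi_I=\pm1$ on its cells, define a filter and its response to an image $z$ by
$$
v_Q=\lambda_j^{-1}r^{-d}\sum_{I\subset Q}\xi_Ig_I,\qquad S_z(Q,t,B)=\int_Q z\{t+B(w-y_Q)\}\,v_Q(w)\,dw. \tag{2}
$$
The response tests whether the patch appears at $t$ with linear distortion $B$. The discrepancy between this proposal and a deformation $\phi$ is
$$
\Delta_\phi(Q,t,B)=\{|\phi(t)-y_Q|+r\|\nabla\phi(t)B-\mathbf I_d\|\}/\delta .
$$
We call $a$ *$(r,\Lambda,K)$-textured* if the signs can be chosen so that, for all $Q$, $t$ and $B\in\mathcal M(\Lambda)$,
$$
K^{-1}\mathbf 1(\Delta_{\mathrm{id}}\le K^{-1})\le|S_a(Q,t,B)|\le K\{(1+\Delta_{\mathrm{id}})^{-1}+r^\kappa\}. \tag{3}
$$
In words, each patch has a filter with one narrow peak and low side lobes.

Let $H_k(\cdot\,;\varsigma^2)$ be the monic Hermite polynomial for which $EH_k(X;\varsigma^2)=\mu^k$ when $X\sim N(\mu,\varsigma^2)$. Put $V=\delta^d(\delta/r)^{d^2}$. For a known atlas, the procedure has four steps.

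(a) *Filtering.* Choose signs satisfying (3) with $\Lambda=2L^2$ and the constant $K_\Lambda$ of Theorem 1 below. Compute $\hat S_i(Q,t,B)$ by putting $Z_i$ in place of $z$ in (2). It is normal with mean $S_{a\circ\phi_i}(Q,t,B)$ and variance $\varsigma_B^2=\sigma^2\|v_Q\|_2^2/|\det B|$.

(b) *Weighting.* For an even integer $k$, set
$$
\hat\omega_i(t)=V^{-1}\int_{\mathcal M(2L)}H_k\{\hat S_i(Q,t,B);\varsigma_B^2\}\,dB,\qquad \hat w_i=\int\hat\omega_i,\qquad \hat Y_i=\langle Y_i,\hat\omega_i\rangle .
$$

(c) *Estimation.* With $\hat G=n^{-1}\sum_i\hat w_i\mathbf x_i\mathbf x_i^{\mathrm T}$, set $\hat\beta(y)=\hat G^{-1}n^{-1}\sum_i\mathbf x_i\hat Y_i$ for $y\in Q$.

(d) *Inference.* Set
$$
\hat\Sigma(y)=\hat G^{-1}\Big[n^{-2}\sum_i\mathbf x_i\mathbf x_i^{\mathrm T}\{\hat Y_i-\hat w_i\mathbf x_i^{\mathrm T}\hat\beta(y)\}^2\Big]\hat G^{-1}.
$$
To test $R\beta(y)=\mathbf b_0$, where $R$ is a fixed matrix of full row rank, use
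$$
W(y)=\{R\hat\beta(y)-\mathbf b_0\}^{\mathrm T}\{R\hat\Sigma(y)R^{\mathrm T}\}^{-1}\{R\hat\beta(y)-\mathbf b_0\}.
$$

No subject is ever registered. The weight $\hat\omega_i$ is very noisy, but its expectation is concentrated on the correct anatomical location.

### 2.4. Parameters of the procedure

We take $k$ to be the smallest even integer with $\kappa k\ge12q$, so that $k\le73q/(\alpha\gamma)$. This degree does not grow with the resolution, which is why the rate is polynomial. The noise in the weights is measured by $T=V^{-1}\|v_Q\|_2^k$. We take $r$ to be the smallest dyadic number for which
$$
T\le n^{1/2}r^{2q}. \tag{4}
$$

### 2.5. Theoretical properties

We first show that texture is generic. Let
$$
\Xi=\sum_{j\ge1}\lambda_j\sum_{I\text{ of side }2^{-j}}\xi_Ig_I,
$$
where the $\xi_I$ are independent uniform signs. The $j$th term has $C^\alpha$ norm $O(j^{-2})$, so the law of $\Xi$ has compact support in $C^\alpha$.

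**Theorem 1.** For each integer $\Lambda\ge2$ there is a constant $K_\Lambda$, depending only on $d$, $g$ and $\Lambda$, such that the following holds for every $a_0\in C^\alpha$. With probability 1, for every $\Lambda$, the atlas $a_0+\Xi$ is $(r,\Lambda,K_\Lambda)$-textured for all sufficiently small dyadic $r$.

We call an atlas with this property *textured*. Textured atlases form a Borel set, and Theorem 1 says that this set is prevalent in $C^\alpha$ in the sense of Hunt *et al.* (1992). Initial terms of $\Xi$ can be absorbed into $a_0$, so an arbitrarily small random perturbation makes any atlas textured.

Write $\operatorname{osc}(\beta;y,h)=\sup_{|y'-y|\le h}|\beta(y')-\beta(y)|$ and $c_0=\{150q(d+3)\}^{-1}$.

**Theorem 2.** Assume (C1)–(C3), and let $a$ be known and textured. Put $h_n=n^{-c_0\alpha\gamma}$. The following hold uniformly in $\beta$ and $\phi_1,\dots,\phi_n$.

(a) With probability tending to 1, simultaneously for all $y\in\mathcal D$,
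$$
|\hat\beta(y)-\beta(y)|\le C\{\operatorname{osc}(\beta;y,h_n)+h_n\}.
$$

(b) If $\beta$ is constant on the ball of radius $h_n$ about $y$, then $\hat\Sigma(y)^{-1/2}\{\hat\beta(y)-\beta(y)\}$ converges in law to $N(0,\mathbf I_p)$. If also $R\beta(y)=\mathbf b_0$, then $W(y)$ converges in law to $\chi^2\{\operatorname{rank}(R)\}$.

Part (a) shows that an edge of $\beta$ is blurred over a distance of at most $h_n$, however large the displacements are. Part (b) is the counterpart, without perfect registration, of theorem 2 of Li *et al.* (2011).

When the atlas is unknown, the data can determine $(a,\beta)$ only up to a common change of co-ordinates.

**Theorem 3.** Assume (C1)–(C3), and let $a$ be unknown and textured. There are estimators $\hat a$ and $\hat\beta$, not depending on $a$, and constants $c_1=c_1(d,\alpha)>0$ and $L'=L'(d,L)$ with the following property. Put $h_n=n^{-c_1\gamma}$. With probability tending to 1 there is $\psi\in\Phi_\gamma(L')$ such that, for all $y$,
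$$
|\hat a\{\psi(y)\}-a(y)|\le h_n,\qquad |\hat\beta\{\psi(y)\}-\beta(y)|\le C\{\operatorname{osc}(\beta;y,h_n)+h_n\}.
$$

The estimator $\hat a$, given in Appendix A.4, uses only moments of the structural images of order at most $2k$. Thus $O(1/\gamma)$ moments recover a generic template under an infinite dimensional class of deformations.

The next theorem shows that the factor $\gamma$ in these exponents is unavoidable.

**Theorem 4.** Let $a\in C^\alpha$ be any known atlas, let $|\mathbf x_i|\le M$, and let the $\varepsilon_i$ be independent standard Gaussian white noises, independent of the $\dot W_i$. For large $n$ there are a dyadic $h\ge n^{-340\gamma/\alpha}$ and a probability law on $\Phi_\gamma(2)$ with the following property.

Let $f_0:[0,1)^d\to[-1,1]$ be measurable. For each set of dyadic cubes of side $h$, form the image that equals a rescaled copy of $f_0$ on these cubes and 0 elsewhere. Two different sets give images $b$ and $b'$ such that, if the $\phi_i$ are drawn independently from that law, the distributions of the data under $\beta=(b,0,\dots,0)^{\mathrm T}$ and $\beta=(b',0,\dots,0)^{\mathrm T}$ are at total variation distance $o(1)$, uniformly in $f_0$.

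To combine the bounds, consider images $\beta$ with values in $\{0,1\}^p$ that are constant on dyadic cubes of side $h$. Let $h_n^*$ be the smallest dyadic $h$ for which some estimator recovers every such image exactly, with probability at least $2/3$, for all $\phi_1,\dots,\phi_n\in\Phi_\gamma(L)$.

**Corollary 1.** Let the covariates satisfy (C1), let the errors be as in Theorem 4, and let $a\in C^\alpha$ be known.

(a) If $a$ is textured, then
$$
c_0\alpha\gamma\le\liminf_{n\to\infty}\frac{\log(1/h_n^*)}{\log n}\le\limsup_{n\to\infty}\frac{\log(1/h_n^*)}{\log n}\le\frac{340\gamma}{\alpha}.
$$

(b) If the Hölder condition on $\nabla\phi_i$ is dropped, then $\log(1/h_n^*)/\log n\to0$ for every $a$.

Under perfect registration the same ratio tends to $1/d$. Corollary 1 locates a transition: any Hölder continuity of the Jacobian permits polynomial resolution for almost every atlas, whereas continuity alone permits it for none.

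## 3. Discussion

At a fixed noise level, more subjects can compensate for non-rigid registration error. The cost is polynomial for a generic rough atlas, and its exponent is governed by the smoothness of the deformations. The adaptive weights must be unbiased for an anatomical location, but they need not estimate that location well in any one subject.

The results have clear limits. They determine the exponent only up to a factor depending on $d$ and $\alpha$. The guaranteed exponent is very small, and we do not propose the procedure for present sample sizes. The estimator of an unknown atlas is not computationally efficient. The model also assumes a periodic domain, continuous observation, white noise in the structural image and an anatomy that is shared at all scales. The exact exponent, the subpolynomial rate for $C^1$ warps, and Wald tests with an estimated atlas remain open.

## Appendix A: Proofs

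Constants $c$ and $C$ may depend on $d,p,\alpha,\gamma,L,M,\sigma$ and $g$, but not on $n$, $r$, $\beta$ or the deformations. Throughout, $r$ is sufficiently small. Inverses and compositions of maps in $\Phi_\gamma(L)$ lie in $\Phi_\gamma(L')$, with $L'$ depending only on $L$.

### A.1. Preliminaries

The definitions give
$$
r^{3/2}/2\le\delta\le r^{1+\gamma/2},\qquad V\ge r^{2q},\qquad \|v_Q\|_1\le\lambda_j^{-1}\le r^{-2},\qquad \|v_Q\|_2=\lambda_j^{-1}r^{-d/2}. \tag{5}
$$
Let $\bar z$ be the image obtained by averaging $z$ over dyadic cubes of side $r^2$, which we call voxels.

**Lemma 1.** The following hold uniformly over bounded $\|z\|_{C^\alpha}$, bounded $B$, and $\phi\in\Phi_\gamma(\Lambda)$ for fixed $\Lambda$.

(a) $S_{z\circ\phi}(Q,t,B)=S_z\{Q,\phi(t),\nabla\phi(t)B\}+o(r^\kappa)$.

(b) Moving $(t,B)$ by $O(r^2)$, or replacing $z$ by $\bar z$, changes $S_z$ by $o(r^\kappa)$.

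*Proof.* Each operation changes the argument of $z$ in (2) by $O(r^{1+\gamma})$, or averages over such changes. The response therefore changes by $O(r^{\alpha(1+\gamma)}\lambda_j^{-1})=O(j^2r^{\alpha\gamma/2})=o(r^\kappa)$. ∎

Consequently, if (3) holds with $\Lambda=LL_0$, then for $\phi\in\Phi_\gamma(L)$ and $B\in\mathcal M(L_0)$,
$$
c\,\mathbf 1(\Delta_\phi\le c)\le|S_{a\circ\phi}(Q,t,B)|\le C\{(1+\Delta_\phi)^{-1}+r^\kappa\}. \tag{6}
$$
The same holds for the voxel-averaged image. We write $\mathcal N(\Lambda)$ for an $r^2$-net of $\mathcal D\times\mathcal M(\Lambda)$ with $O(r^{-2q})$ points.

### A.2. Proof of Theorem 1

Fix $\Lambda$ and $r$. Write $a=a_0+\Xi=b+\lambda_j\Xi_j$, where $\Xi_j=\sum\xi_Ig_I$ is the sum over all cells. Condition on the other levels of $\Xi$. Then $b$ is fixed, and its $C^\alpha$ norm is bounded independently of $j$. Use the signs of $\Xi_j$ in the filters.

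Fix $(Q,t,B)$. Put $A(w)=t+B(w-y_Q)$ and $\Delta=\Delta_{\mathrm{id}}$, and let $J=(r/\delta)^d\ge r^{-\gamma/2}$ be the number of cells in $Q$. Then
$$
S_a=\sum_{I\subset Q}b_I\xi_I+\sum_{I\subset Q}\sum_{I'}c_{II'}\xi_I\xi_{I'},
$$
where
$$
b_I=\lambda_j^{-1}r^{-d}\int(b\circ A)g_I,\qquad c_{II'}=r^{-d}\int(g_{I'}\circ A)g_I .
$$

*Random terms.* Since $\int g_I=0$, we have $|b_I|\le Cj^2/J$. Also $|c_{II'}|\le C/J$, and for each $I$ only boundedly many $c_{II'}$ are non-zero. The linear sum and the off-diagonal sum therefore have $L^2$ norm at most $Cj^2J^{-1/2}\le Cj^2r^{\gamma/4}$.

For a polynomial of degree at most 2 in independent signs, the $L^m$ norm is at most $m-1$ times the $L^2$ norm when $m\ge2$ (O'Donnell, 2014, theorem 9.21). Since $\kappa<\gamma/4$, each of the two sums exceeds $r^\kappa$ in absolute value with probability smaller than any power of $r$. By a union bound and the Borel–Cantelli lemma, almost surely both are at most $r^\kappa$ for all small $r$, all $Q$ and all $(t,B)\in\mathcal N(\Lambda)$.

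*Diagonal terms.* In this paragraph and the next, constants depend only on $d$, $g$ and $\Lambda$. Let $w_I$ be the centre of $I$. If $c_{II}\ne0$, then
$$
|t-y_Q+(B-\mathbf I_d)(w_I-y_Q)|\le C\delta .
$$
If this happens for some $I$, then $1+\Delta\le C(1+\Delta')$, where $\Delta'=r\|B-\mathbf I_d\|/\delta$. Some column of $B-\mathbf I_d$ has norm at least $\|B-\mathbf I_d\|/\sqrt d$. In each row of $r/\delta$ cells in that direction, at most $C/\|B-\mathbf I_d\|$ cells satisfy the inequality. Hence $|\sum_Ic_{II}|\le C\min(1,1/\Delta')\le C/(1+\Delta)$. This gives the upper bound in (3) on the net.

*The peak.* The whole quadratic sum equals $r^{-d}\int_Q(\Xi_j\circ A)\Xi_j$. We have $r^{-d}\int_Q\Xi_j^2=1$, the function $\Xi_j$ is bounded and $C/\delta$-Lipschitz, and $|A(w)-w|\le C\delta\Delta$ on $Q$. So the quadratic sum is $1+O(\Delta)$, which gives the lower bound on the net.

Passing from the net to an arbitrary $(t,B)$ changes $S_a$ by $o(r^\kappa)$, by Lemma 1, and changes $\Delta$ by $O(r^2/\delta)=o(1)$. Enlarging $K_\Lambda$ by a fixed factor completes the proof. ∎

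### A.3. Proof of Theorem 2

**Lemma 2.** Suppose that (6) holds for $\phi_i$ with $L_0=2L$, and put $\omega_i=E\hat\omega_i$. Then $\omega_i\ge0$, and
$$
c\le\int\omega_i\le C,\qquad \int_{|\phi_i(t)-y_Q|>r}\omega_i(t)\,dt\le Cr^{10q}, \tag{7}
$$
$$
E\hat\omega_i(t)^4\le CT^4,\qquad \operatorname{var}\{\hat\omega_i(t)\}\ge cT^2r^q. \tag{8}
$$

*Proof.* We have $\omega_i(t)=V^{-1}\int S^k\,dB\ge0$, where $S=S_{a\circ\phi_i}$.

The map $(t,B)\mapsto(\phi_i(t),\nabla\phi_i(t)B)$ changes Lebesgue measure by bounded factors. Hence $\{\Delta_{\phi_i}\le u\}$ has measure at most $CVu^q$. For a small constant $u$, it has measure at least $cV$ and lies in $\mathcal D\times\mathcal M(2L)$. By (6), $\int\omega_i\ge c$, and for $u\ge0$,
$$
V^{-1}\iint_{\Delta_{\phi_i}>u}S^k\,dB\,dt\le C(1+u)^{q-k}+Cr^{\kappa k}/V .
$$
The last term is $O(r^{10q})$. Taking $u=0$ gives $\int\omega_i\le C$. Taking $u=r/\delta\ge r^{-\gamma/2}$ gives the rest of (7), because $\gamma(k-q)/2\ge\kappa k\ge12q$.

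Write $\hat S_i=S+N_B$, where $N_B$ is centred normal. Then
$$
H_k(\hat S_i;\varsigma_B^2)=\sum_{l=0}^k\binom kl S^{k-l}H_l(N_B;\varsigma_B^2).
$$
As $|S|\le C$ and $\varsigma_B\asymp\|v_Q\|_2\ge1$, this variable has $L^4$ norm at most $C\|v_Q\|_2^k$. Minkowski's inequality gives the first part of (8).

Hermite polynomials of different degrees in jointly normal variables are orthogonal. Keeping only $l=k$ gives
$$
\operatorname{var}\{\hat\omega_i(t)\}\ge k!\,V^{-2}\iint\{E(N_BN_{B'})\}^k\,dB\,dB',
$$
and the integrand is non-negative. The filter is supported on a set of diameter $O(r)$ and has Lipschitz constant $O(r^{-d/2}\|v_Q\|_2/\delta)$. Hence $\|N_B-N_{B'}\|_{L^2}\le C(r/\delta)\|B-B'\|\,\|v_Q\|_2$. It follows that $E(N_BN_{B'})\ge c\|v_Q\|_2^2$ when $\|B-B'\|\le c\delta/r$. These pairs have measure at least $c(\delta/r)^{d^2}\ge cr^q$. ∎

*The choice of $r$.* By (5), $r^{-dk/2}\le T\le r^{-2q-(d/2+2)k}$. Also, $T$ changes by a bounded factor when $r$ is halved. The rule in Section 2.4 therefore gives
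$$
T^2/n\asymp r^{4q},\qquad n\ge r^{-k},\qquad n^{1/2}\le Cr^{-(d+3)k}. \tag{9}
$$
In particular, $(1+\sqrt d)r\le h_n$ for large $n$.

*Part (a).* By (7) and (C1), the eigenvalues of $G=E\hat G$ lie in $[c,C]$. By (8) and (C3), $\hat w_i$ and $\hat Y_i$ have fourth moments $O(T^4)$. By (4), the entries of $\hat G$ and of $n^{-1}\sum\mathbf x_i\hat Y_i$ have variance $O(r^{4q})$. Chebyshev's inequality shows that they are all within $r$ of their means, in all $r^{-d}$ patches, with probability $1-O(r^{4q-2-d})\to1$.

For $y\in Q$ put
$$
U_i=\hat Y_i-\hat w_i\mathbf x_i^{\mathrm T}\beta(y)=\int\hat\omega_i\,\mathbf x_i^{\mathrm T}\{\beta\circ\phi_i-\beta(y)\}+\langle\varepsilon_i,\hat\omega_i\rangle,\qquad \bar U=n^{-1}\sum_i\mathbf x_iU_i .
$$
Then $\hat\beta(y)-\beta(y)=\hat G^{-1}\bar U$. By (7),
$$
|EU_i|\le C\operatorname{osc}\{\beta;y,(1+\sqrt d)r\}+Cr^{10q}. \tag{10}
$$
On the event above, $|\bar U-E\bar U|\le Cr$ and $\|\hat G^{-1}\|\le C$ for every $y$. This proves part (a).

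The argument gives an error of at most $C[\operatorname{osc}\{\beta;y,(1+\sqrt d)r\}+r]$ for any $r\to0$ satisfying (4). It uses the atlas only through (6).

*Part (b).* Now $EU_i=O(r^{10q})$ and $EU_i^4\le CT^4$. Conditioning on $Z_i$ gives
$$
\operatorname{var}(U_i)\ge cE\|\hat\omega_i\|_2^2\ge cT^2r^q .
$$
By (9), the eigenvalues of $\Omega=\operatorname{cov}(\bar U)$ lie between $cr^{5q}$ and $Cr^{4q}$. The mean of $\bar U$ is thus negligible. The fourth-moment Lyapunov ratio is $O(n^{-1}r^{-2q})\to0$, so $\Omega^{-1/2}\bar U$ converges in law to $N(0,\mathbf I_p)$. Since $\hat G=G+O_p(r^{2q})$ and $\bar U=O_p(r^{2q})$,
$$
\hat\beta(y)-\beta(y)=G^{-1}\bar U+O_p(r^{4q}).
$$

By Chebyshev's inequality and (9), $n^{-2}\sum\mathbf x_i\mathbf x_i^{\mathrm T}U_i^2=\Omega+O_p(r^{6q})$. The residuals in step (d) are $\hat U_i=U_i-\hat w_i\mathbf x_i^{\mathrm T}\{\hat\beta(y)-\beta(y)\}$. We have $\sum U_i^2=O_p(nT^2)$ and $\sum(\hat U_i-U_i)^2=O_p(nT^2r^{4q})$. The Cauchy–Schwarz inequality gives $n^{-2}\sum|\hat U_i^2-U_i^2|=O_p(r^{6q})$. Therefore
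$$
\hat\Sigma(y)=\Sigma+O_p(r^{6q}),\qquad \Sigma=G^{-1}\Omega G^{-1}\ge cr^{5q}\mathbf I_p .
$$
The error in $\hat\Sigma(y)$ is negligible compared with the least eigenvalue of $\Sigma$. The remainder $O_p(r^{4q})$ is negligible compared with its square root. Both limits follow. All the bounds are uniform in $y$, $\beta$ and the deformations. ∎

### A.4. Proof of Theorem 3

*Moment fit.* Use the structural images of the first $n_1=\lfloor n^{1/2}\rfloor$ subjects, and a dyadic $r\asymp n_1^{-1/(21dk)}$. Put $z_i=a\circ\phi_i$, and write $\operatorname{av}$ for the average over $i\le n_1$.

There are $O(r^{-4dk})$ monomials of degree at most $2k$ in the $r^{-2d}$ voxel averages. The noise in these averages is independent across voxels, with variance $\sigma^2r^{-2d}$. Products of Hermite polynomials therefore estimate the average of each monomial without bias, with variance $O(r^{-4dk}/n_1)$. All the errors are at most $r^{6k}$ with probability $1-O(r^{-8dk-12k}/n_1)\to1$. We work on this event.

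Choose $\tilde a$ with $\|\tilde a\|_{C^\alpha}\le M$, and $\tilde\phi_i\in\Phi_\gamma(L)$, such that the averaged monomials of $\tilde z_i=\tilde a\circ\tilde\phi_i$ are within $2r^{6k}$ of these estimates. The truth is feasible with slack. Here and below, a measurable choice is the first feasible element of a fixed countable set that is dense in the uniform metric.

For a polynomial $P$ of degree at most $2k$ in the voxel averages, let $\|P\|$ be the sum of the absolute values of its coefficients. Then
$$
|\operatorname{av}P(\tilde z_i)-\operatorname{av}P(z_i)|\le3r^{6k}\|P\|. \tag{11}
$$
We apply (11) to polynomials built from the filters of the true atlas, taken with $\Lambda=2L^4$. These filters are used only in the proof. By (5), each $S_{\bar z}(Q,t,B)$ is a linear form of norm at most $r^{-2}$.

*Step 1: every patch occurs in a fitted image.* Let
$$
P_Q(z)=\sum_{(t,B)\in\mathcal N(2L)}S_{\bar z}(Q,t,B)^k\,\big[1-r^{-\alpha}\{\bar z(t)-a(y_Q)\}^2\big].
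$$
Take $z=z_i$. If $\Delta_{\phi_i}\le r^{-\kappa}$, then $|\phi_i(t)-y_Q|\le r$, so the square bracket is at least $\frac12$. One such net point has $\Delta_{\phi_i}=o(1)$, and by (6) it contributes at least $c$. The remaining terms total $O(r^{\kappa k-2q-\alpha})=o(1)$. Thus $P_Q(z_i)\ge c$.

Since $\|P_Q\|\le Cr^{-2q-2k-1}$, (11) gives $\operatorname{av}P_Q(\tilde z_i)\ge c/2$. Some term, for some $i$, is therefore at least $cr^{2q}$. Its square bracket lies in $(0,1]$, and $2q/k\le\kappa/6$. For $z=\tilde z_i$ and this $(t,B)$ we obtain
$$
|S_{\bar z}(Q,t,B)|\ge cr^{\kappa/6},\qquad |\bar z(t)-a(y_Q)|\le r^{\alpha/2}. \tag{12}
$$

*Step 2: one fitted image has no conflicting occurrences.* Call two triples $(Q,t,B)$ and $(Q',t',B')$ *compatible* if a single $\phi\in\Phi_\gamma(L)$ has $\Delta_\phi\le r^{-\kappa}$ at both. Let $P(z)$ be the sum of
$$
S_{\bar z}(Q,t,B)^k\,S_{\bar z}(Q',t',B')^k
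$$
over incompatible pairs with $(t,B),(t',B')\in\mathcal N(2L^3)$. There are $O(r^{-6q})$ terms. By (6), each is $O(r^{\kappa k})$ when $z=z_i$. Also $\|P\|\le Cr^{-6q-4k}$.

By (11), some fitted image $z^*=\tilde z_{i_0}$ satisfies $P(z^*)\le Cr^{\kappa k-6q}\le Cr^{\kappa k/2}$. In $z^*$, the product of the responses of any incompatible pair is thus $O(r^{\kappa/2})$.

*Step 3: all patches occur compatibly in $z^*$.* Every fitted image has the form $z^*\circ\tilde\phi_{i_0}^{-1}\circ\tilde\phi_i$. By Lemma 1, we can transfer (12) to $z^*$ and round to the net. For every $Q$ this gives $(t_Q,B_Q)\in\mathcal N(2L^3)$ with
$$
|S_{\bar z^*}(Q,t_Q,B_Q)|\ge cr^{\kappa/6},\qquad |z^*(t_Q)-a(y_Q)|\le2r^{\alpha/2}. \tag{13}
$$
Products of these responses are at least $cr^{\kappa/3}$. By step 2, the triples $(Q,t_Q,B_Q)$ are pairwise compatible.

*Step 4: gluing.* We use the partition of unity construction of Whitney (1934). The bounds on $\psi_0$ below have constants depending only on $d$ and $L$.

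Take a dyadic $\ell\asymp r^{1/3}$, and put $A_Q(y)=t_Q+B_Q(y-y_Q)$. For any $Q$ and $Q'$, let $f$ be the inverse of a deformation that makes them compatible. Since $\delta r^{-\kappa}\le r^{1+\gamma/3}$,
$$
|f(y_Q)-t_Q|\le Cr\le C\ell^{1+\gamma},\qquad \|\nabla f(y_Q)-B_Q\|\le C\ell^\gamma,
$$
and likewise for $Q'$. Hence
$$
\|B_Q-B_{Q'}\|\le C(|y_Q-y_{Q'}|+\ell)^\gamma,\qquad |t_Q-t_{Q'}|\ge|y_Q-y_{Q'}|/L-Cr. \tag{14}
$$
Moreover, $|A_Q(y)-A_{Q'}(y)|\le C\ell^{1+\gamma}$ whenever $y$ is within $O(\ell)$ of both centres.

Keep only a lattice of centres with spacing $\ell$. Let $\pi_Q$ be a smooth partition of unity on this lattice, with supports of diameter $O(\ell)$ and $m$th derivatives $O(\ell^{-m})$. Define $\psi_0=\sum\pi_QA_Q$ in local charts. This is unambiguous because the maps being averaged are close to each other. Near $y_Q$ we have $\psi_0-A_Q=\sum_{Q'}\pi_{Q'}(A_{Q'}-A_Q)$, so
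$$
|\psi_0-A_Q|\le C\ell^{1+\gamma},\qquad \|\nabla\psi_0-B_Q\|\le C\ell^\gamma,\qquad \|\nabla^2\psi_0\|\le C\ell^{\gamma-1}.
$$
Thus $\nabla\psi_0\in\mathcal M(C)$. It is $\gamma$-Hölder with constant $C$: use the third bound at distances below $\ell$, and the second bound with (14) at larger distances.

By Taylor's formula, $\psi_0$ is injective on balls of a fixed radius. By (14), it also separates points that are further apart. An injective local diffeomorphism of $\mathcal D$ is a diffeomorphism.

Put $\psi_1=\tilde\phi_{i_0}\circ\psi_0$. Then $\psi_1\in\Phi_\gamma(L_1)$ with $L_1=L_1(d,L)$. By (13),
$$
\|\tilde a\circ\psi_1-a\|_\infty\le Cr^{\alpha/3}\le Cn^{-\alpha/(126dk)}. \tag{15}
$$

*Step 5: the coefficient image.* Take a new dyadic scale $r_1\asymp n^{-\alpha/(400dk)}$. It satisfies (4), and the right-hand side of (15) is $o(r_1^3)$. Choose an integer $L_2$ such that $\chi^{-1}\circ\chi'\circ\phi\in\Phi_\gamma(L_2)$ for all $\chi,\chi'\in\Phi_\gamma(L_1)$ and $\phi\in\Phi_\gamma(L)$. Put $\Lambda=2L_2^2$.

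Choose $\psi_2\in\Phi_\gamma(L_1)$ such that $\hat a=\tilde a\circ\psi_2$ is $(r_1,\Lambda,2K_\Lambda)$-textured. The map $\psi_1$ is feasible with slack, since by (5) and (15) the responses of $\tilde a\circ\psi_1$ and $a$ differ by $o(r_1)$.

Let $\psi=\psi_2^{-1}\circ\psi_1$. Then $\hat a\circ\psi=\tilde a\circ\psi_1$, and
$$
a\circ\phi_i=\hat a\circ(\psi\circ\phi_i)+o(r_1^3),\qquad \beta\circ\phi_i=(\beta\circ\psi^{-1})\circ(\psi\circ\phi_i).
$$
Hence, for the filters of $\hat a$, the responses of $a\circ\phi_i$ satisfy (6) with $\psi\circ\phi_i$ in place of $\phi$ and with $L_0=2L_2$.

Apply steps (b) and (c) of Section 2.3 to the remaining subjects, using these filters, the scale $r_1$, and $L_2$ in place of $L$. Deleting $o(n)$ subjects preserves the design condition up to a constant. Conditionally on the first $n_1$ subjects, the proof of Theorem 2(a) applies to $\beta\circ\psi^{-1}$. It gives
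$$
|\hat\beta\{\psi(y)\}-\beta(y)|\le C\{\operatorname{osc}(\beta;y,Cr_1)+r_1\}.
$$
Since $k\le73q/(\alpha\gamma)$, the theorem follows. ∎

### A.5. Proofs of Theorem 4 and Corollary 1

If $\gamma>1/6$, take $h\asymp n^{-2}$ and $\phi_i=\mathrm{id}$, and let $b$ and $b'$ differ on one cube. The Kullback–Leibler divergence is $O(nh^d)\to0$.

From now on let $\gamma\le1/6$. Put
$$
s=\lfloor1/(6\gamma)\rfloor\ge1/(12\gamma),\qquad \nu=1+2\gamma,
$$
and let $\rho$ be the largest dyadic number not exceeding $n^{-4/(\alpha s)}$.

*The random deformation.* Let $\Gamma$ be a covariance function on $\mathbb R^d$, supported in the unit ball, with spectral density comparable to $(1+|\theta|)^{-d-2\nu}$. The product of a Matérn covariance and the autocorrelation of a smooth bump has these properties. Let $u:\mathcal D\to\mathbb R^d$ have independent centred Gaussian co-ordinates, each with covariance $\rho^{2\nu}\Gamma\{(t-t')/\rho\}$. Put $\phi=\mathrm{id}+u$.

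On each ball of radius $2\rho$, the field $u$ has the law of $\rho^\nu u_0(\cdot/\rho)$, where $u_0$ is a fixed Gaussian field with $C^{1+\gamma}$ paths. By Fernique's theorem, the $C^{1+\gamma}$ norm of $u_0$ on a fixed ball has Gaussian tails. Cover $\mathcal D$ by $O(\rho^{-d})$ balls of radius $\rho$, and suppose that the rescaled norms on the doubled balls are all at most $c\rho^{-\gamma}$. Then $\|u\|_\infty\le\rho$, $\|\nabla u\|_\infty\le\frac12$, and $\nabla u$ has $\gamma$-Hölder constant at most 1. Hence the event
$$
\mathcal E=\{\phi\in\Phi_\gamma(2),\ \|u\|_\infty\le\rho\}
$$
has probability at least $1-C\rho^{-d}\exp(-c\rho^{-2\gamma})$. The law in Theorem 4 is that of $\phi$ given $\mathcal E$.

The Cameron–Martin norm of one co-ordinate of $u$ satisfies
$$
\|f\|_{\mathcal H}^2\asymp\sum_{\theta\in\mathbb Z^d}(\rho^{-1}+|\theta|)^{d+2\nu}|\hat f(\theta)|^2 .
$$
Suppose that $\ell\le C\rho$, and that $f$ has support of diameter $O(\ell)$ and $m$th derivatives $O(\ell^{-m})$ for every $m$. Then $|\hat f(\theta)|\le C_m\ell^d(1+\ell|\theta|)^{-m}$, which gives
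$$
\|\ell^\nu f\|_{\mathcal H}\le C. \tag{16}
$$

For measurable $b$ with $|b|\le1$, put $f_b=(a,b)$. Under the unconditioned law of $u$, define
$$
\mu_m^b(t_1,\dots,t_m)=E\big[f_b\{\phi(t_1)\}\otimes\dots\otimes f_b\{\phi(t_m)\}\big].
$$
The next lemma says that the first $s$ moments carry only a limited amount of information about $b$.

**Lemma 3.** For small $\rho$, these functions $b$ can be divided into at most $\exp(\rho^{-3d-2})$ classes such that, within each class, $\|\mu_m^b-\mu_m^{b'}\|_{L^2(\mathcal D^m)}\le C\rho^s$ for all $m\le s$.

*Proof. Reduction to clusters.* Join two points if their distance is less than $\rho$. The values of $u$ on different connected components are independent, so $\mu_m^b$ factorizes over the components. All the factors are bounded. It therefore suffices to prove the $L^2$ bound over connected configurations, for each $m\le s$. Such a configuration has diameter at most $s\rho$, and we may assume that its points are distinct.

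For $j\ge2$, let $t_{\pi(j)}$ be the nearest point among $t_1,\dots,t_{j-1}$. Let $\ell_j$ be $|t_j-t_{\pi(j)}|$ rounded up to a dyadic number, and put $\ell_1=\rho$. We call $(\pi,\ell)$ the *type* of the configuration.

A type occupies volume at most $C\prod_{j\ge2}\ell_j$. The types with $\prod_{j\ge2}\ell_j<\rho^{3s}$ occupy total volume at most
$$
C\rho^{2s}\sum_{\ell}\prod_{j\ge2}\ell_j^{1/3}\le C\rho^{2s},
$$
so they can be ignored. There remain $O\{\log^s(1/\rho)\}$ types. Fix one of them.

*Non-degeneracy.* Put $X_1=u(t_1)$ and $X_j=u(t_j)-u(t_{\pi(j)})$. We claim that
$$
\operatorname{cov}(X_1/\ell_1^\nu,\dots,X_m/\ell_m^\nu)\ge c\,\mathbf I_{dm}. \tag{17}
$$
It suffices to treat one co-ordinate of $u$. Let $f_1$ be a bump at scale $\rho$ that equals 1 on the whole configuration.

For $j\ge2$, divide the shell about $t_j$ between radii $\ell_j/4$ and $\ell_j/2$ into $s$ shells of equal width. One of them contains no point of the configuration. Let $f_j$ be a smooth bump that equals 1 inside this shell and 0 outside it. Each $f_j$ can be chosen to satisfy (16) with $\ell=\ell_j$.

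Let $\Theta_{ij}$ be the value of $X_i/\ell_i^\nu$ when the path $u$ is replaced by $\ell_j^\nu f_j$. Then $\Theta_{jj}=1$. For $i<j$ we have $\Theta_{ij}=0$, because $f_j$ vanishes at all earlier points. For $i>j$, a non-zero entry requires $j\ge2$ and requires the segment from $t_{\pi(i)}$ to $t_i$ to cross the empty shell. In that case $\ell_i\ge\ell_j/(4s)$, and so $|\Theta_{ij}|\le(4s)^\nu$.

Thus $\Theta$ is triangular, with unit diagonal and bounded entries, and its inverse is bounded. For any $e\in\mathbb R^m$, the Cauchy–Schwarz inequality in $\mathcal H$ and (16) give
$$
|(\Theta^{\mathrm T}e)_j|\le C\,\operatorname{sd}\Big(\sum_ie_iX_i/\ell_i^\nu\Big)\quad\text{for every }j.
$$
This proves (17).

*Smoothing.* Use the co-ordinates $\tau=(t_1,t_2-t_{\pi(2)},\dots,t_m-t_{\pi(m)})$. The deformed configuration has co-ordinates $\tau+X$. Let $F^b$ be the tensor product of the $f_b(t_j)$, regarded as a function of $\tau$.

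By (17), $X$ has the law of $X'+N$, where $X'$ and $N$ are independent centred Gaussian vectors and $N$ has independent blocks $N(0,c\ell_j^{2\nu}\mathbf I_d)$. Therefore
$$
\mu_m^b=E\,\tilde F^b(\tau+X'),\qquad \tilde F^b(\cdot)=E\,F^b(\cdot+N).
$$
The function $\tilde F^b$ depends only on $b$ and the type. When the $j$th block is measured in units of $\ell_j^\nu$, its derivatives of each order are bounded by constants.

For $j\ge2$, $E|X_j'|^2\le E|X_j|^2\le C\rho^{4\gamma}\ell_j^2$. Except with probability $O(\rho^s)$, the point $\tau+X'$ thus lies in
$$
\mathcal B=\mathcal D\times\prod_{j\ge2}[-2\ell_j,2\ell_j]^d .
$$
It suffices to approximate $\tilde F^b$ on $\mathcal B$ uniformly to within $\rho^s$.

*Counting.* In the rescaled units, the number of unit cubes needed to cover $\mathcal B$ is at most
$$
C\rho^{-\nu d}\prod_{j\ge2}\ell_j^{-2\gamma d}\le C\rho^{-2d-6\gamma sd}\le C\rho^{-3d}.
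$$
Functions on a unit cube of dimension $D$ whose derivatives up to order $l$ are bounded have $\eta$-entropy $O(\eta^{-D/l})$ in the uniform norm (van der Vaart and Wellner, 1996, theorem 2.7.1). With $D\le ds$, $l=ds^2$ and $\eta=\rho^s$, this is $O(\rho^{-1})$ for each cube. Summing over cubes, types and $m$ gives entropy $O\{\rho^{-3d-1}\log^s(1/\rho)\}$, which is at most $\rho^{-3d-2}$ for small $\rho$. ∎

*Completion of the proof of Theorem 4.* Put $h=\rho^7$, so that $h\ge n^{-340\gamma/\alpha}$ for large $n$. A fixed dyadic cube of side $\rho$ contains $\rho^{-6d}$ cubes of side $h$. Their subsets give $2^{\rho^{-6d}}>\exp(\rho^{-3d-2})$ images. Two different subsets therefore give images $b$ and $b'$ in the same class of Lemma 3.

For subject $i$, rescale $Z_i$ by $1/\sigma$ and subtract the known image $(a/\sigma,0)$ from the data. What remains is standard white noise plus the signal
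$$
\zeta=\big((a\circ\phi-a)/\sigma,\ x_{i1}\,b\circ\phi\big),
$$
or the corresponding signal $\zeta'$ for $b'$. On $\mathcal E$, both have $L^2$ norm at most $C(\rho^\alpha+\rho^{d/2})\le C\rho^{\alpha/2}$.

Conditioning on $\mathcal E$ changes each $\mu_m^b$ by less than any power of $\rho$. Expanding the tensor powers and using Lemma 3 gives, under the conditioned law,
$$
\|E\zeta^{\otimes m}-E\zeta'^{\otimes m}\|_2\le C\rho^s\qquad(m\le s).
$$
Take the densities of the two mixtures with respect to pure white noise. The inner product of the likelihood ratios for fixed signals $\zeta_1$ and $\zeta_2$ is $\exp\langle\zeta_1,\zeta_2\rangle$. The squared $L^2$ distance between the two densities is therefore
$$
\sum_{m\ge1}\frac{\|E\zeta^{\otimes m}-E\zeta'^{\otimes m}\|_2^2}{m!}\le C\rho^{2s}+C\rho^{\alpha(s+1)}\le C\rho^{\alpha s}\le Cn^{-4}.
$$
The total variation distance is $O(n^{-2})$ for each subject, and hence $O(n^{-1})$ for the whole sample. ∎

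*Proof of Corollary 1.* If $h\ge4h_n$, evaluate the estimator of Theorem 2 at the centre of each cube and round its co-ordinates to 0 or 1. This recovers $\beta$ with probability tending to 1.

Conversely, take $f_0=1$ in Theorem 4. An estimator that succeeds with probability $2/3$ for all deformations would distinguish the two mixtures, which is impossible for large $n$. Hence $h_n^*\ge n^{-340\gamma/\alpha}$, and part (a) follows.

The class in part (b) contains $\Phi_\gamma(2)$ for every $\gamma>0$. The last bound therefore holds for every $\gamma$, and we let $\gamma$ tend to 0. ∎
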